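# The Exact Width Needed to Preserve Gradient Norms at Initialization in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Arpit and Bengio showed that in a wide ReLU network with He initialization, the norm of each layer's weight gradient is close to the input norm times the norm of the output error. Their proof covers finite datasets, assumes that the backward pass is independent of the forward pass, and leaves the necessary width open. We determine this width, including its leading constant, for finite and infinite datasets and without the independence assumption. Let $L$ be the depth, and let $\mathcal H$ be the logarithm of the number of inputs that can be told apart at resolution $1/L$. For large depth, small tolerance $\epsilon$ and datasets with regularly growing entropy, the property has a sharp threshold at width $\frac{48}{7}L\mathcal H/\epsilon^2$. Above it, the property holds for all inputs, layers and losses with probability tending to one. Below it, that probability tends to zero. We also find the exact worst-case distortion at each layer.

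## 1 Introduction

Initialization schemes are designed to keep signals from exploding or vanishing across layers (Glorot & Bengio, 2010; He et al., 2015). Their variance calculations describe an average over networks. Training, however, starts from one network, which has to work for every input it will meet. Arpit & Bengio (2019) expressed this requirement through the *activation norm equality* and the *gradient norm equality*,

$$\|h^l\|\approx\|x\|,\qquad \Big\|\frac{\partial\ell}{\partial W^l}\Big\|_F\approx\|\delta\|\,\|x\|\qquad\text{for all layers }l,$$

where $\delta$ is the error at the last hidden layer. They proved the second property for finite datasets under an independence assumption, and their experiments showed that their bounds are not tight.

We find how much over-parameterization the gradient norm equality actually requires. For squared norms to agree within a factor $1\pm\epsilon$ on a whole dataset, the threshold width is

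$$n_*=\frac{48}{7}\,\frac{L\,\mathcal H}{\epsilon^2},\tag{1}$$

where $\mathcal H$ is the metric entropy of the normalized data at scale $1/L$ (Theorem 3).

| Dataset | $\mathcal H$, to leading order |
|---|---|
| $N$ inputs at mutual distances $\gg 1/L$ | $\log N$ |
| all inputs in a subspace of dimension $d\ge2$ | $(d-1)\log L$ |
| a fixed manifold or fractal of Minkowski dimension $d_0>0$ | $d_0\log L$ |

Thus the backward pass treats an infinite dataset as a finite one, sampled at a resolution set by the depth. The ambient dimension plays no role. At width $n_*$ the activations have distortion $o(\epsilon)$, so the backward pass is what determines the width.

The constant comes from the way a deep network correlates its inputs. At relative depth $t$, the activations of two separated inputs are almost parallel, while their backpropagated errors have correlation $t^3$. Only the unshared part of the fluctuation can produce an extreme input, and it contributes $8\int_0^1(1-t^6)\,dt=48/7$.

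## 2 Relation with Existing Work

Arpit & Bengio (2019) also state the activation norm equality for all inputs in a subspace. Their argument places the ReLU image of a subspace inside a subspace of the same dimension. This fails already for a line, since $x$ and $-x$ have orthogonal images, so we do not use that result.

Hanin (2018) and Hanin & Rolnick (2018) identify depth divided by width as the parameter that controls fluctuations at one input. Hanin & Nica (2020) prove a log-normal limit with variance $5L/n$, using sign symmetries that we also use. Yang (2020) justifies gradient independence at fixed depth and infinite width. Our problem involves growing depth and possibly far more inputs than neurons.

Allen-Zhu et al. (2019) prove norm bounds on finite datasets, including $O(\sqrt L)$ bounds for Jacobians in which a few activations have been changed. Lemma 1 is a variant of these.

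The closest work is that of Buchanan et al. (2021). They prove uniform concentration of the neural tangent kernel on a $d_0$-dimensional manifold at width $Ld_0^4$, up to logarithms. Squared gradient norms are the layerwise terms of the diagonal of that kernel. We borrow three of their ideas: martingales across layers, contraction of angles, and separate treatment of nearly zero pre-activations. For gradient norms we obtain linear dependence on $d_0$, a matching lower bound and the exact constant.

Dirksen et al. (2025, revised version) show that the Lipschitz constant has order $\sqrt{d\log L}$ when $n\gtrsim dL^6\log L$. The quantity $d\log L$ therefore appears in their work too, for input gradients and up to constants.

The angle map below is due to Cho & Saul (2009), and its asymptotics appear in Hayou et al. (2019). Matzberger & Prochno (2026) study the consequences of angle contraction for recovering inputs. Balduzzi et al. (2017) study the decorrelation of gradients with depth. Our comparison of quadratic forms with Gaussian variables follows Chatterjee (2005), Nourdin et al. (2014) and Koike (2019).

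## 3 Theoretical Results

Let $\mathcal X$ be a compact set of unit vectors in $\mathbb R^{n_0}$. Normalizing the inputs loses nothing, by homogeneity. The network is

$$h^0_x=x,\qquad a^l_x=W^lh^{l-1}_x,\qquad h^l_x=\mathrm{ReLU}(a^l_x),\qquad l\in[L].$$

All $L\ge2$ hidden layers have width $n$. The output is $Vh^L_x$, where $V\in\mathbb R^{K\times n}$. The entries of $W^1,\dots,W^L,V$ are independent $\mathcal N(0,2/n)$ variables.

The *mask* $D^l_x$ is the diagonal matrix with entries $\mathbb 1\{(a^l_x)_i>0\}$. For $j\ge l$ put

$$J^{j,l}_x=D^j_xW^j\cdots D^{l+1}_xW^{l+1}D^l_x,\qquad A^l_x=J^{L,l}_x(J^{L,l}_x)^\top .$$

Let $u\ne0$ be the gradient of the loss with respect to the output, and let $v=V^\top u$. Backpropagation gives $\delta=D^L_xv$ and $\partial\ell/\partial W^l=(J_x^{L,l})^\top v\,(h_x^{l-1})^\top$. Hence

$$R_l(x,u):=\frac{\|\partial\ell/\partial W^l\|_F^2}{\|\delta\|^2\|x\|^2}=\|h^{l-1}_x\|^2\,\frac{v^\top A^l_xv}{v^\top A^L_xv}.\tag{2}$$

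We set $R_l=0$ when $\delta=0$, so a dead network counts as a failure. The largest upward and downward distortions are

$$\epsilon_l^\pm=\sup_{x\in\mathcal X,\ \|u\|=1}\pm\big(R_l(x,u)-1\big).$$

The supremum over $u$ covers all labels and all differentiable losses. When $K=1$, the ratio does not depend on the loss at all.

Throughout, $C,c$ are absolute constants, and the unmarked norm of a matrix is its operator norm. For a confidence parameter $p\ge1$ we write

$$\kappa=\sqrt{pL/n},\qquad \eta=\kappa+\sqrt{(\log L)/L}.$$

Lemmas 1–3 assume that $\kappa$ is below a small absolute constant. Limits are taken as $L\to\infty$, and $n,n_0,K,\mathcal X$ may depend on $L$.

Section 3.1 treats the forward pass. Section 3.2 treats gradients on finite datasets, and Section 3.3 on infinite ones. Proofs omitted from the main text are in the appendix.

### 3.1 Activation Norms and Angles

We begin with one input. We allow some mask entries to be flipped, which will later account for nearby inputs.

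**Lemma 1.** Fix a unit input $x$, a set $E\subset[L]\times[n]$, a layer $l\ge0$ and a unit vector $e$. Obtain $\tilde D^j$ from $D^j_x$ by flipping the entries in $E$. Put $P^{j,l}=\tilde D^jW^j\cdots\tilde D^{l+1}W^{l+1}$, with $P^{l,l}=I$. With probability at least $1-Ce^{-p}$, for all $j\ge l$,

$$\big|\|P^{j,l}e\|^2-1\big|\le C\kappa,\qquad\text{and, if }l\ge1,\qquad\|P^{j,l}\|^2\le CL .$$

The case $E=\emptyset$, $l=0$, $e=x$ gives $\|h^j_x\|^2=1+O(\kappa)$.

Now let $x,y$ be unit inputs at angle $\theta$, and let $\theta_j$ be the angle between $h^j_x$ and $h^j_y$. Its infinite-width counterpart is the $j$-th iterate $\bar\theta_j=\varphi^{j}(\theta)$, where

$$\cos\varphi(\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$

Uniformly in $\theta\in(0,\pi]$,

$$\bar\theta_j\le\frac{C}{j+1},\qquad \frac1{\bar\theta_j}=\frac1\theta+\frac{j}{3\pi}+O(\log(j+2)).\tag{3}$$

Because the angles shrink, two inputs share almost all of their forward fluctuations.

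**Lemma 2.** Fix unit inputs $x,y$. With probability at least $1-Ce^{-p}$, for all $j\le L$, we have $\theta_j=(1+O(\kappa))\bar\theta_j$ and

$$\big|\|h^j_x\|^2-\|h^j_y\|^2\big|\le C\kappa\eta,\qquad \Big|\sum_{i\le j}(\operatorname{tr}D^i_x-\operatorname{tr}D^i_y)\Big|\le Cn\kappa\eta .$$

### 3.2 Gradient Norm Equality for Finite Datasets

Conditioning on the forward pass of many inputs can reveal all the hidden weights, so these weights cannot be treated as fresh during backpropagation. We instead condition on all of them and use the randomness of $V$. Then (2) involves Gaussian quadratic forms, and the next lemma computes their means and covariances. Define

$$\bar\rho_j(x,y)=\prod_{i=j}^{L-1}\Big(1-\frac{\bar\theta_i}{\pi}\Big).$$

**Lemma 3.** Fix unit inputs $x,y$ and layers $l,l'$. With probability at least $1-Ce^{-p}$,

$$\operatorname{tr}A^l_x=\frac n2+\sum_{j=l}^L\Big(\operatorname{tr}D^j_x-\frac n2\Big)+O(\kappa^2n),\tag{4}$$

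$$\frac{8}{nL}\operatorname{tr}(A^l_xA^{l'}_y)=\frac4L\sum_{j=\max(l,l')+1}^{L}\bar\rho_j(x,y)^2+O(\eta).\tag{5}$$

The main term of (5) is the covariance of a Gaussian field. Its increments are described by

$$\Gamma(s)=8\int_s^1(1-t^6)\,dt=\frac87\,(6-7s+s^7),\qquad \Gamma(0)=\frac{48}7 .$$

**Lemma 4.** There are independent centered Gaussian fields $\zeta_j$ on the sphere with covariances $\bar\rho_j^2$. Put

$$Z_{l,x}=\frac2{\sqrt L}\sum_{j=l+1}^L\zeta_j(x).$$

Then $\mathbb E(Z_{l,x}-Z_{l,y})^2$ is nondecreasing in the angle $\theta$ and is at most $8L\theta$. It tends to $\Gamma(s)$ if $l/L\to s$ and $L\theta\to\infty$.

To pass from quadratic forms to this field we use a known interpolation inequality, whose short proof we include.

**Lemma 5.** Let $\gamma$ be a standard Gaussian vector, let $(Q_t)_{t\in T}$ be a finite family of symmetric matrices, and put $Y_t=\gamma^\top Q_t\gamma-\operatorname{tr}Q_t$. Let $(G_t)_{t\in T}$ be centered Gaussian with covariance $\Sigma$, and put

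$$\Delta=\mathbb E\max_{t,t'}|2\gamma^\top Q_tQ_{t'}\gamma-\Sigma_{tt'}|.$$

Then

$$|\mathbb E\max_t Y_t-\mathbb E\max_t G_t|\le2\sqrt{\Delta\log|T|},\qquad \operatorname{Var}(\max_t Y_t)\le2\big(\max_t\Sigma_{tt}+\Delta\big).$$

For $t=(l,x)$ write $A_t=A^l_x$. Call a set $T\subset[L]\times\mathcal X$ *good* if, with probability tending to one, the following hold uniformly in $t=(l,x)$ and $t'$ in $T$.

- **(G1)** The matrices $A_t$ take at most $e^p$ values, and $\|A_t\|\le CL$.
- **(G2)** $\frac2n\operatorname{tr}A_t=1+o(\kappa)$, and $\|h^j_x\|^2=1+o(\kappa)$ for all $j$.
- **(G3)** $\frac8{nL}\operatorname{tr}(A_tA_{t'})=\mathbb EZ_tZ_{t'}+o(1)$.

**Proposition 1.** Suppose that $p\to\infty$, $\kappa\to0$ and $K=o(p)$. Let $\mathcal L\subset[L]$, and suppose that $(\mathcal L\cup\{L\})\times\mathcal X$ is good. Then, for both signs,

$$\max_{l\in \mathcal L}\epsilon^\pm_l\le\sqrt{L/n}\;\mathbb E\sup_{\mathcal L\times\mathcal X}Z+o_P(\kappa).$$

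Equality holds if $|\mathcal L\times\mathcal X|\le e^p$.

This determines the worst-case distortion on a finite dataset at every layer.

**Theorem 1.** Let $\mathcal X$ consist of $N\to\infty$ inputs whose minimum distance is $\gg1/L$. Suppose that $n\gg L\log N$, $K=o(\log N)$ and $l/L\to s$. Then, for both signs,

$$\epsilon_l^\pm=\Big(\sqrt{\Gamma(s)}+o_P(1)\Big)\sqrt{\frac{L\log N}{n}} .$$

**Proof.** Take $p=3\log N$. Apply Lemmas 1–3, with $E=\emptyset$, to all pairs of inputs and to the layers $l$ and $L$. A union bound gives (G1) and (G3) for $\{l,L\}\times\mathcal X$.

For (G2), fix one input $x_0$. Lemma 1, with $\sqrt p$ in place of $p$, gives $\max_j|\|h^j_{x_0}\|^2-1|=o_P(\kappa)$. While its activations are nonzero, the mask entries of $x_0$ are independent fair coins. So all partial sums of $\operatorname{tr}D^j_{x_0}-n/2$ are $O_P(\sqrt{nL})=o_P(\kappa n)$, uniformly. Since $\eta\to0$, Lemma 2 transfers both estimates to every input. Now (4) gives (G2).

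By Lemma 4, the variables $Z_{l,x}$ have pairwise squared distances $\Gamma(s)+o(1)$, uniformly. Apply the Sudakov–Fernique inequality in both directions, comparing with independent Gaussians of variance $\Gamma(s)/2+o(1)$. This gives

$$\mathbb E\max_xZ_{l,x}=\big(\sqrt{\Gamma(s)}+o(1)\big)\sqrt{\log N}.$$

Proposition 1 completes the proof. $\square$

### 3.3 Gradient Norm Equality for Infinite Datasets

Let $\mathcal H(r)$ be the logarithm of the largest size of an $r$-separated subset of $\mathcal X$, and put $\mathcal H=\mathcal H(1/L)$. Call $\mathcal X$ *regular* if, for a constant $B$ independent of $L$:

- **(R1)** $\mathcal H(b/L)/\mathcal H\to1$ for every fixed $b>0$.
- **(R2)** $\mathcal H\ge(\log L)/B$, and $\mathcal H(r)\le B\mathcal H\,\dfrac{\log(1/r)}{\log L}$ for all $r\le1/L$.

The examples in the introduction are regular, provided $N\ge L^c$ in the first. For a subspace this follows from $\mathcal H(r)=(d-1)(\log(1/r)+O(1))$ for $r\le1$. That estimate is uniform in $d$, so the dimension may grow arbitrarily with $L$.

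The remaining difficulty is that gradients are discontinuous in the input. Set

$$k=\Big\lceil\frac{40B\mathcal H}{\log L}\Big\rceil,\qquad\Lambda=\frac{nL}k,\qquad p=10k\log\Lambda,\qquad\text{so that}\qquad\kappa^2=\frac{10L^2\log\Lambda}{\Lambda}.\tag{6}$$

If $n\gg L\mathcal H$, then $\Lambda\gg L^2\log L$, $\kappa\to0$ and $p\ge\mathcal H$. If also $n\le\mathcal HL^{O(1)}$, then $p=O(\mathcal H)$.

**Lemma 6.** If $\mathcal X$ is regular and $n\gg L\mathcal H$, then $[L]\times\mathcal X$ is good for the parameters (6).

**Proof sketch.** Every input has the masks of a point in a fine net, apart from at most $k$ flips in the whole network. These flips change each Jacobian by $O(\sqrt{kL})=o(\kappa\sqrt n)$ in Frobenius norm, which does not affect (G2) or (G3). The full proof is in Appendix A.3.

**Theorem 2.** Let $\mathcal X$ be regular, $K=o(\mathcal H)$ and $L\mathcal H\ll n\le\mathcal HL^{O(1)}$. Let $l/L\to s$. Then, in probability and for both signs,

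$$\frac{\epsilon^\pm_l}{\sqrt{L\mathcal H/n}}\to\sqrt{\Gamma(s)},\qquad \frac{\max_j\epsilon^\pm_j}{\sqrt{L\mathcal H/n}}\to\sqrt{\frac{48}7},\qquad \frac{\sup_{j,x}\big|\|h^j_x\|^2-1\big|}{\sqrt{L\mathcal H/n}}\to0 .$$

**Proof.** By (R1) there are $b_L\to\infty$ with $\mathcal H(b_L/L)\sim\mathcal H$. Theorem 1, applied to a largest $(b_L/L)$-separated subset, gives the lower bounds. The third limit is (G2). By Lemma 6 and Proposition 1, it remains to bound the expected supremum of $Z$, and it suffices to do so over finite sets of inputs.

Fix a small $b>0$ and take a maximal $(b/L)$-separated subset of $\mathcal X$. By Lemma 4, every squared increment of $Z_{l,\cdot}$ is at most its value at $\theta=\pi$, which is $\Gamma(s)+o(1)$. By Sudakov–Fernique, the expected maximum over this subset is at most $\sqrt{(\Gamma(s)+o(1))\mathcal H(b/L)}$.

To reach the other inputs, chain through nets at the scales $2^{-i}b/L$. By Lemma 4 and (R2), for large $L$ this adds at most

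$$C\sum_{i\ge0}\sqrt{2^{-i}b\;\mathcal H(2^{-i-1}b/L)}\le C\sum_{i\ge0}\sqrt{2^{-i}b\,(i+2)B\mathcal H}\le C\sqrt{bB\mathcal H}.$$

Using (R1) and letting $b\to0$ gives $\mathbb E\sup_xZ_{l,x}\le(\sqrt{\Gamma(s)}+o(1))\sqrt{\mathcal H}$.

Finally, Jensen's inequality gives

$$\max_xZ_{j,x}\le\mathbb E\big[\max_xZ_{1,x}\,\big|\,\zeta_i,\ i>j\big].$$

The right side is a martingale as $j$ decreases. Its final variance is at most $4$, by the Gaussian Poincaré inequality. Doob's inequality therefore gives $\mathbb E\max_{j,x}Z_{j,x}\le\mathbb E\max_xZ_{1,x}+4$. $\square$

We can now state the main result, which covers all widths on either side of the threshold.

**Theorem 3.** Let $\mathcal X$ be regular and $K=o(\mathcal H)$. Let $\epsilon\to0$ with $\epsilon\ge L^{-O(1)}$, let $n_*$ be given by (1), and fix $b\in(0,1)$. Let $\mathcal E$ be the event that

$$1-\epsilon\le\frac{\|\partial\ell/\partial W^l\|_F^2}{\|\delta\|^2\|x\|^2}\le1+\epsilon\qquad\text{for all }x\in\mathcal X,\ l\in[L]\text{ and }u\ne0.$$

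Then

$$\Pr(\mathcal E)\to\begin{cases}1&\text{if }n\ge(1+b)\,n_*,\\[2pt]0&\text{if }n\le(1-b)\,n_*.\end{cases}$$

In the second case, if $n\gg L$, then with probability tending to one each of the two inequalities fails for some input at the first layer.

**Proof.** By passing to subsequences, it suffices to treat the following cases.

*Above the threshold.* If $\log\Lambda=O(\log L)$, apply Theorem 2. If $\log\Lambda/\log L\to\infty$, the upper bound in its proof still gives $\max_l\epsilon^\pm_l=O_P(\kappa)$. By (6), $\kappa$ is then smaller than every power of $1/L$, so $\kappa=o(\epsilon)$.

*Below the threshold, with $n\gg L$.* Put $\epsilon'=\max(\epsilon,\sqrt{L/n})$. From the $(b_L/L)$-separated set above, select $N$ points with

$$\log N\sim\min(\mathcal H,\ \epsilon'n/L).$$

Then $N\to\infty$ and $n\gg L\log N$. Moreover,

$$\frac{48}7\frac{L\log N}n\ge(1-o(1))\min\Big(\frac{\epsilon^2}{1-b},\ \epsilon\Big).$$

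Apply Theorem 1 with $l=1$ to one output coordinate. It gives $\epsilon_1^+>\epsilon$ and $\epsilon_1^->\epsilon$ with probability tending to one.

*Below the threshold, with $n=O(L)$.* One fixed pair $(x,u)$ suffices. If a mask of $x$ vanishes, then $R_1=0$. For deterministic nonzero masks $D=(D^1,\dots,D^L)$, put

$$F(D)=\|D^1(W^2)^\top\cdots(W^L)^\top D^Lv\|^2\big/\|D^Lv\|^2 .$$

Following Hanin & Nica (2020), substitute $W^j\to S^jW^jS^{j-1}$ and $v\to S^Lv$, where the $S^j$ are diagonal sign matrices and $S^0=I$. This preserves $F(D)$ and the law of the weights. It multiplies $W^jD^{j-1}\cdots D^1W^1x$ by $S^j$, and this vector almost surely has no zero entry. So exactly one of the $2^{nL}$ substitutions makes $D$ the masks of $x$. Consequently

$$\Pr(|R_1-1|\le\epsilon)=2^{-nL}\sum_D\Pr(|F(D)-1|\le\epsilon).$$

Here $F(D)$ is a product of $L-1$ independent variables $\frac2n\chi^2_{m_j}$, with $1\le m_j\le n$. Each $\log\chi^2_{m_j}$ has a log-concave density and variance at least $2/m_j$. Their sum is log-concave, so its density is at most the reciprocal of its standard deviation (Lovász & Vempala, 2007). The probability above is therefore at most $C\epsilon\sqrt{n/L}\to0$. $\square$

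## 4 Tightness of Earlier Bounds

This section compares formulas, and no experiments are reported.

To guarantee total distortion $\epsilon$ on $N$ inputs, Theorem 3 of Arpit & Bengio (2019) needs a tolerance of about $\epsilon/L$ per layer. The resulting width is about $\frac{32}3L^2\log(NL)/\epsilon^2$. By (1), one factor of $L$ is unnecessary. For data in a $d$-dimensional subspace, the dependence on $\log N$ also stops at $(d-1)\log L$.

If the inputs behaved as independent copies of the one-input law of Hanin & Nica (2020), the constant in (1) would be $10$. Lemmas 2–4 show that the one-input variance splits as

$$5\,\frac Ln=\Big(1+\frac47+\frac{24}7\Big)\frac Ln .$$

The first part comes from the numbers of active neurons, and the second from correlated backward signals. All inputs share these two parts. Only the third is amplified by taking a maximum over the dataset.

## 5 Conclusion

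The gradient norm equality has a sharp threshold at width $\frac{48}7L\mathcal H/\epsilon^2$. The same formula covers finite and infinite regular datasets, and it needs no independence between the two passes. The worst-case distortion follows an explicit profile across layers and is largest near the input. These results are asymptotic in depth and tolerance. The exact threshold at a fixed tolerance, and the size of the extreme gradients far below the threshold, are not determined here.

# Appendix

## A Proofs

We use the following standard facts (Freedman, 1975; Vershynin, 2018).

**(M) Martingale Bernstein inequality.** Let $X_i$ be adapted, with conditional subexponential norms at most the constants $b_i$. With probability at least $1-2e^{-p}$, all partial sums of $X_i-\mathbb E[X_i\mid\text{past}]$ are bounded in absolute value by

$$C\Big(\sqrt{p\textstyle\sum b_i^2}+p\max b_i\Big).$$

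In particular, $nL$ increments of norm at most $b$ give the bound $Cb\kappa n$. If $|X_i|\le1$ and the conditional variances sum to at most $\sigma^2$, one has the bound $C(\sigma\sqrt p+p)$.

**(HW) Hanson–Wright inequality.** For a standard Gaussian vector $\gamma$ and $q\ge1$,

$$\|\gamma^\top Q\gamma-\operatorname{tr}Q\|_{L^q}\le C\big(\sqrt q\|Q\|_F+q\|Q\|\big).$$

In particular, the subexponential norm of $\gamma^\top Q\gamma$ is at most $C$ times the nuclear norm of $Q$.

**(S) Summation by parts.** If $0\le\lambda_1\le\dots\le\lambda_m\le1$, then $|\sum_j\lambda_j\nu_j|\le2\max_i|\sum_{j\le i}\nu_j|$.

We reveal the hidden weights one row at a time, layer by layer. A martingale is stopped as soon as a bound used for its increments fails. Every such bound depends only on rows already revealed.

Since $\kappa$ is small, $Le^{-cn}\le Ce^{-p}$. We may therefore assume that $\|W^j\|\le5$ for $j\ge2$, and that the activations of the fixed inputs under consideration never vanish.

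### A.1 Proofs for Forward Pass

**Proof of Lemma 1.** Let $w$ be a row of $W^{j+1}$, and let $\xi$ be its entry in $\tilde D^{j+1}$. Replacing $w$ by $-w$ replaces $\xi$ by $1-\xi$, whether or not the entry is flipped. Hence, given the past,

$$\mathbb E[\xi ww^\top]=I/n.\tag{7}$$

So $\|P^{j,l}e\|^2$ is a martingale in $j$. While it is at most $2$, the row terms $\xi\langle w,P^{j,l}e\rangle^2$ have subexponential norm at most $C/n$. By (M), the stopped martingale stays within $C\kappa<1$ of $1$, so it never reaches $2$. This proves the first claim.

Apply that claim with $p_1=c_1n/L$ in place of $p$, where the absolute constant $c_1$ makes the error less than $1$. Since $\kappa$ is small, $p_1\ge2p$. Take $e=\gamma/\|\gamma\|$, with $\gamma$ an independent standard Gaussian vector in $\mathbb R^n$.

For any unit vector $e_*$, we have $\langle e,e_*\rangle^2\ge p_1/(12n)$ with probability at least $ce^{-p_1/2}$. Indeed, it suffices that $\langle\gamma,e_*\rangle\in[\sqrt{p_1}/2,\sqrt{p_1}/2+1]$ and that the orthogonal part of $\gamma$ have squared norm at most $2n$.

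If some $P^{j,l}$ has $\|P^{j,l}\|^2>24n/p_1$, choose $e_*$ to be its top right singular vector. Then $\|P^{j,l}e\|^2>2$ with conditional probability at least $ce^{-p_1/2}$. The probability that such a $j$ exists is therefore at most $Ce^{p_1/2}e^{-p_1}\le Ce^{-p}$. $\square$

**Proof of (3).** The map $\varphi$ is increasing, satisfies $0<\varphi(\theta)<\theta$ on $(0,\pi]$, and has the expansion $\varphi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. Thus $1/\varphi(\theta)-1/\theta$ is bounded below by a positive constant and equals $1/(3\pi)+O(\theta)$. Summing the first fact gives $\bar\theta_j\le C/(j+1)$. Summing the second then gives the rest. $\square$

**Proof of Lemma 2.** Assume $x\ne y$. Put $z_j=2-2\cos\theta_j$ and $\bar z_j=2-2\cos\bar\theta_j$. Define $\psi$ by $\psi(2-2\cos\theta)=2-2\cos\varphi(\theta)$. Its derivative is $1-\theta/\pi$, so $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(4)=2$. Hence

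$$\psi(z)\ge z/2,\qquad 0\le z\psi'(z)/\psi(z)\le1.\tag{8}$$

Let $f=h^{j+1}_x/\|h^j_x\|$ and $g=h^{j+1}_y/\|h^j_y\|$. Given the first $j$ layers, $\mathbb E\|f-g\|^2=\psi(z_j)$ (Cho & Saul, 2009). Define

$$U_1=\|f\|^2-1,\quad U_2=\|g\|^2-1,\quad U_3=\frac{\|f-g\|^2}{\psi(z_j)}-1,\quad U_4=\frac{\|f\|^2-\|g\|^2}{\sqrt{\psi(z_j)}} .$$

The ReLU is 1-Lipschitz, so $|f_i-g_i|$ is bounded by the absolute value of an $\mathcal N(0,2z_j/n)$ variable. By (8), each $U_a$ is a sum of $n$ conditionally independent centered terms of subexponential norm at most $C/n$.

It follows that $|U_a|\le1/4$ except with probability $2e^{-cn}$, and that $n\min(U_a^2,1)$ has subexponential norm at most $C$. By (M), the partial sums of $U_a$ over layers are $O(\kappa)$, and the sum of $U_a^2$ over layers is $O((L+p)/n)=O(\kappa^2)$.

The identity $\|f-g\|^2=(\|f\|-\|g\|)^2+\|f\|\|g\|z_{j+1}$ gives

$$\nu_j:=\log\frac{z_{j+1}}{\psi(z_j)}=\log\frac{1+U_3-U_4^2/(\|f\|+\|g\|)^2}{\sqrt{(1+U_1)(1+U_2)}}=U_3-\frac{U_1+U_2}2+O\Big(\sum_aU_a^2\Big).$$

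So the partial sums of $\nu_j$ are $O(\kappa)$. By (8) and the mean value theorem,

$$\log(z_{j+1}/\bar z_{j+1})=\lambda_j\log(z_j/\bar z_j)+\nu_j\qquad\text{for some }\lambda_j\in[0,1].$$

Unrolling and applying (S) gives $\log(z_j/\bar z_j)=O(\kappa)$. For $j\ge1$ both angles lie in $(0,\pi/2]$, where $\log\theta$ is a Lipschitz function of $\log z$. This proves the claim on angles.

By that claim, (3) and Lemma 1, $\|h^j_x-h^j_y\|\le C(\kappa+1/(j+1))$. The row increments of the martingale $\|h^j_x\|^2-\|h^j_y\|^2$ therefore have subexponential norm at most $C(\kappa+1/(j+1))/n$. So (M) bounds it by $C(\sqrt{p/n}+\kappa^2)\le C\kappa\eta$.

Finally, the difference of two corresponding mask entries in layer $j+1$ has conditional mean zero and variance $\theta_j/\pi$. These variances sum to at most $Cn\log L$. So (M) gives the bound $C(\sqrt{pn\log L}+p)\le Cn\kappa\eta$. $\square$

### A.2 Proofs for Backward Pass

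**Proof of Lemma 3.** At layer $j$ write $J=J^{j,l}_x$ and $J'=J^{j,l'}_y$. Let $w_i$ be the rows of $W^{j+1}$, and put $\beta_i=\|J^\top w_i\|$ and $\beta_i'=\|J'^\top w_i\|$. Lemma 1 gives $\|J\|^2,\|J'\|^2\le CL$.

*Step 1: the trace.* Let $F_j=\|J^{j,l}_x\|_F^2$. Then $F_l=\operatorname{tr}D^l_x$ and $F_{j+1}=\sum_i\xi_i\beta_i^2$, where $\xi_i=(D_x^{j+1})_{ii}$. By (7), $F_j$ is a martingale. Its row terms have subexponential norm at most $C$ while $F_j\le n$. So (M) gives $F_j=\frac n2(1+O(\kappa))$ for all $j$.

In particular $\|JJ^\top\|_F\le C\sqrt{nL}$. By (HW), given the past,

$$\beta_i^2-1\ \text{ has subexponential norm and }L^{2p}\text{ norm at most }C\kappa.\tag{9}$$

The same holds for $\beta'_i$. The difference $F_{j+1}-F_j-(\operatorname{tr}D_x^{j+1}-n/2)$ is the sum of the centered versions of $\xi_i(\beta_i^2-1)$. By (9) and (M), its sum over layers is $O(\kappa^2n)$. This proves (4).

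*Step 2: a recursion.* For $j\ge l_*=\max(l,l')$, let $M_j=J^\top J'$ and $q_j=\|M_j\|_F^2$. Then $q_L=\operatorname{tr}(A^l_xA^{l'}_y)$ and $q_j\le CnL$. Also $q_{l_*}\le n$, because at that layer one factor is a mask.

Let $\chi_i$ indicate that neuron $i$ of layer $j+1$ is active on both inputs. Then

$$M_{j+1}=\sum_iX_i,\qquad X_i=\chi_iJ^\top w_iw_i^\top J'.$$

Put $c_j=1-\theta_j/\pi$. Given the past, $\mathbb E\chi_i=c_j/2$ and

$$n\,\mathbb E[\chi_iw_iw_i^\top]=c_jI+N_j,\qquad\|N_j\|_F\le C\theta_j\tag{10}$$

(compare Hand & Voroninski, 2018). To see this, note that $\chi_i$ depends only on the projection of $w_i$ to the span of $h_x^j,h_y^j$, so $N_j$ is supported on that span. There, the left side differs from $n$ times (7) by an integral over a wedge of angle $\theta_j$.

Let $\bar X$ be the conditional mean of $X_i$, and put $M_{j,i}=n\bar X+\sum_{i'\le i}(X_{i'}-\bar X)$. Expanding the square one row at a time gives

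$$q_{j+1}=\|n\bar X\|_F^2+\sum_i\|X_i-\bar X\|_F^2+2\sum_i\langle M_{j,i-1},X_i-\bar X\rangle.\tag{11}$$

*Step 3: the three terms.* By (10), $n\bar X=c_jM_j+J^\top N_jJ'$, and $\|J^\top N_jJ'\|_F\le CL\theta_j$. So the first term of (11) is $c_j^2q_j+O(\theta_jL\sqrt{nL})$. We also get $\|\bar X\|_F\le C\kappa$.

For the second term, note that $\|X_i\|_F=\chi_i\beta_i\beta_i'$. By (9), the conditional $L^p$ norm of $\|X_i-\bar X\|_F^2-\chi_i$ is at most $C\kappa$. By the Minkowski and Markov inequalities, the absolute values of these errors, over all rows and layers, sum to $O(\kappa nL)$ with probability at least $1-e^{-p}$. By (M), the partial sums of $\chi_i-c_j/2$ are $O(\kappa n)$.

For the third term, write $M_{j,i-1}=J^\top SJ'$, where

$$S=\sum_{i'<i}\chi_{i'}w_{i'}w_{i'}^\top+(n-i+1)\,\mathbb E[\chi_iw_iw_i^\top].$$

While the matrix of revealed rows of $W^{j+1}$ has norm at most $5$, we have $\|S\|\le26$. Hence $\|M_{j,i-1}\|_F\le C\sqrt{nL}$. Now

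$$\langle M_{j,i-1},X_i\rangle=\chi_i\,w_i^\top JM_{j,i-1}J'^\top w_i,$$

and the matrix in this quadratic form has nuclear norm at most $\|J\|\,\|M_{j,i-1}\|_F\|J'\|_F\le CnL$. The increments therefore have subexponential norm at most $CL$. By (M), their partial sums are $O(\kappa nL)$.

*Step 4: solving the recursion.* We have shown that

$$q_{j+1}=c_j^2q_j+\frac n2+\nu_j+O\big((1-c_j)(n+\kappa nL)\big),$$

where the partial sums of $\nu_j$ are $O(\kappa nL)$. Put $\rho_j=\prod_{i=j}^{L-1}c_i$. Multiply by $\rho_{j+1}^2$ and sum over $l_*\le j<L$. These weights are nondecreasing, so (S) applies. Also

$$\sum_j(1-c_j)\rho_{j+1}^2\le\sum_j(\rho_{j+1}-\rho_j)\le1 .$$

Therefore

$$q_L=\frac n2\sum_{j=l_*+1}^L\rho_j^2+O(n+\kappa nL).$$

Lemma 2 gives $\log\rho_j=(1+O(\kappa))\log\bar\rho_j$. Since $\sqrt t\,|\log t|$ is bounded on $(0,1]$, this implies $\rho_j=\bar\rho_j+O(\kappa)$. This proves (5). $\square$

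**Proof of Lemma 4.** Let $f,g$ be unit vectors at angle $\theta$, and let $\gamma$ be standard Gaussian. Then

$$\cos\varphi(\theta)=2\,\mathbb E[\langle\gamma,f\rangle_+\langle\gamma,g\rangle_+],\qquad 1-\theta/\pi=2\Pr(\langle\gamma,f\rangle>0,\ \langle\gamma,g\rangle>0).$$

Both are positive semidefinite kernels with unit diagonal. By induction, so are $\cos\bar\theta_i$ and $1-\bar\theta_i/\pi$. Products preserve this property, so the fields $\zeta_j$ exist. We have

$$\mathbb E(Z_{l,x}-Z_{l,y})^2=\frac8L\sum_{j=l+1}^L(1-\bar\rho_j^2).$$

This is nondecreasing in $\theta$ because $\varphi$ is. It is at most $8L\theta$ because $1-\bar\rho_j^2\le2L\theta/\pi$.

Suppose that $L\theta\to\infty$ and $j/L\to t>0$. By (3), $\bar\theta_i\sim3\pi/i$ uniformly for $j\le i\le L$. Hence $\log\bar\rho_j\to3\log t$. Bounded convergence gives the limit $\Gamma(s)$. $\square$

**Proof of Lemma 5.** Let $F(z)=\beta^{-1}\log\sum_te^{\beta z_t}$. Then $0\le F(z)-\max_t z_t\le\beta^{-1}\log|T|$ and $\sum_{t,t'}|\partial_t\partial_{t'}F|\le2\beta$.

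Take $G$ independent of $\gamma$. Gaussian integration by parts gives $\mathbb E[Y_t\Phi(\gamma)]=\mathbb E\langle Q_t\gamma,\nabla\Phi(\gamma)\rangle$. Therefore

$$\frac{d}{d\lambda}\mathbb EF\big(\sqrt\lambda\,Y+\sqrt{1-\lambda}\,G\big)=\frac12\sum_{t,t'}\mathbb E\big[\partial_t\partial_{t'}F\cdot(2\gamma^\top Q_tQ_{t'}\gamma-\Sigma_{tt'})\big].$$

This has absolute value at most $\beta\Delta$. Integrating over $\lambda\in[0,1]$ and optimizing $\beta$ proves the first claim. The Gaussian Poincaré inequality gives $\operatorname{Var}(\max_t Y_t)\le4\,\mathbb E\max_t\|Q_t\gamma\|^2$, which proves the second. $\square$

**Proof of Proposition 1.** Condition on hidden weights satisfying (G1)–(G3). Choose $T_0\subset \mathcal L\times\mathcal X$ of size at most $e^p$ that represents every value of $A_t$. Take $T_0=\mathcal L\times\mathcal X$ if that set is small enough. Fix $b\in(0,1/4)$ and a $b$-net $U$ of the unit sphere of $\mathbb R^K$, with $\log|U|\le K\log(3/b)=o(p)$.

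Let $\gamma$ list the entries of $\sqrt{n/2}\,V$. For a fixed sign and $(t,u)\in T_0\times U$, put

$$Q_{t,u}=\pm\frac2{\sqrt{nL}}\,uu^\top\otimes A_t .$$

By (G2), the corresponding centered quadratic forms satisfy

$$\sqrt{L/n}\;Y_{t,u}=\pm(v^\top A_tv-1)+o(\kappa).$$

Let $G$ be centered Gaussian with covariance $\langle u,u'\rangle^2\,\mathbb EZ_tZ_{t'}$. By (G1) and (G2), $\|Q_{t,u}\|\le C\sqrt{L/n}$ and $\|Q_{t,u}\|_F\le C$. Then (G3) and (HW), applied with $q=4p$, give

$$\Delta\le o(1)+C\big(\sqrt{pL/n}+pL/n\big)=o(1).$$

Lemma 5 and Chebyshev's inequality yield $\max Y=\mathbb E\max G+o_P(\sqrt p)$.

For each $u$, the field $G_{\cdot,u}$ is a copy of $Z$, whose variances are at most $4$. Gaussian concentration gives $\mathbb E\max G=\mathbb E\max_{T_0}Z+O(\sqrt{\log|U|})$. Thus, for both signs,

$$\max_{T_0\times U}\pm(v^\top A_tv-1)=\sqrt{L/n}\;\mathbb E\max_{T_0}Z+o_P(\kappa),\tag{12}$$

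and the main term is $O(\kappa)$.

The expression $v^\top A_tv-1$ equals the quadratic form $u^\top(VA_tV^\top-I)u$. Its largest absolute value on the sphere is at most $(1-2b)^{-1}$ times that on $U$. Letting $b\to0$ extends (12) to all unit $u$.

The same argument applies to $\{L\}\times\mathcal X$, where $Z=0$. It gives $v^\top A^L_xv=1+o_P(\kappa)$ uniformly. Substituting this, (12) and (G2) into (2) proves the proposition. $\square$

### A.3 Proof for Infinite Datasets

**Proof of Lemma 6.** Let $r=\Lambda^{-4}$, and let $\mathcal Y$ be a maximal $r$-separated subset of $\mathcal X$. By (R2),

$$\mathcal H(r')\le\frac k{40}\log(1/r')\qquad\text{for }r'\le1/L.\tag{13}$$

So $|\mathcal Y|\le\Lambda^{k/10}$. There are at most $(e\Lambda)^k\le\Lambda^{2k}$ sets of at most $k$ neurons. Also $nL\le\Lambda^k$, $L^2\le\Lambda$ and $e^p=\Lambda^{10k}$.

*Step 1: four events.* Each of the following has probability tending to one.

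**(a)** The conclusions of Lemmas 1–3 hold for all points and pairs in $\mathcal Y$, all layers, all $|E|\le k$, and all coordinate vectors $e\in\mathbb R^n$. The activation bound following Lemma 1 holds on $\mathcal Y$ as well. This is a union bound. As in the proof of Theorem 1, (G2) and (G3) follow for $[L]\times\mathcal Y$.

**(b)** For every $x\in\mathcal X$ and its nearest point $y\in\mathcal Y$, we have $\|W^1(x-y)\|\le Cr$.

To see this, chain from $y$ to $x$ through nets at the scales $2^{-i}r$. By (13), level $i$ has at most $e^{(i+1)p/2}$ links $z$, each of length at most $2^{1-i}r$. Each link satisfies $\|W^1z\|\le C\sqrt{i+1}\,\|z\|$ except with probability $e^{-(i+1)n}$. Take a union bound and sum over the levels.

**(c)** Put $\tau=\Lambda^{-2}/\sqrt n$. Every $y\in\mathcal Y$ has at most $k/2$ pre-activations of absolute value at most $\tau$.

Indeed, while $\|h^j_y\|^2\ge1/2$, each pre-activation in the next layer is that small with conditional probability at most $\Lambda^{-2}$. On (a), the failure probability is therefore at most

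$$|\mathcal Y|\binom{nL}{\lceil k/2\rceil}\Lambda^{-2\lceil k/2\rceil}\le\Lambda^{k/10}(2e/\Lambda)^{k/2}\to0 .$$

**(d)** For all $y\in\mathcal Y$ and $l<j$, any submatrix formed by at most $k$ rows of $W^jJ^{j-1,l}_y$ has operator norm at most $C$.

Condition on $J=J_y^{j-1,l}$. Chevet's inequality and Gaussian concentration bound the norm of a fixed submatrix by

$$Cn^{-1/2}\big(\|J\|_F+(\sqrt k+\sqrt p)\|J\|\big),$$

except with probability $e^{-p}$. By (a), this is at most $C$. A union bound gives the claim.

*Step 2: few entries flip.* Fix $x\in\mathcal X$ and its nearest point $y\in\mathcal Y$. Let $x_\lambda=y+\lambda(x-y)$ for $0\le\lambda\le1$. We prove by induction on $j$ that, for all $\lambda$,

$$\|a^j_{x_\lambda}-a^j_y\|\le C\sqrt L\,r,\tag{14}$$

and that the masks of $x_\lambda$ and $y$ differ in at most $k$ entries in the first $j$ layers together.

For $j=1$, (14) follows from (b). For $j\ge2$, the map $\lambda\mapsto a^j_{x_\lambda}$ is continuous and piecewise linear. By the induction hypothesis, its derivative on each piece is $W^jP^{j-1,1}\tilde D^1W^1(x-y)$, built from the masks of $y$ with at most $k$ flips. So (a), (b) and $\|W^j\|\le5$ give (14), with a constant independent of $j$.

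A neuron can flip only if its pre-activation at $y$ has absolute value at most $\tau$, or if its pre-activation moves by more than $\tau$. By (c) and (14), the number of flips in the first $j$ layers is at most

$$\frac k2+\frac{CL^2r^2}{\tau^2}=\frac k2+CLk\Lambda^{-3}\le k.$$

This completes the induction. The matrices $A^l_x$ therefore take at most $L|\mathcal Y|\Lambda^{2k}\le e^p$ values, and (a) bounds their norms by $CL$. This is (G1).

*Step 3: the flips have a small effect.* Let $k_j$ be the number of flips in layer $j$, and let $P^{L,j}$ be built from the masks of $x$. Telescoping gives

$$J^{L,l}_x-J^{L,l}_y=P^{L,l}(D^l_x-D^l_y)+\sum_{j=l+1}^LP^{L,j}(D^j_x-D^j_y)\,W^jJ^{j-1,l}_y .$$

By (a), the columns of $P^{L,j}$ have norm at most $2$. By (d), the term for layer $j$ then has Frobenius norm at most $C\sqrt{k_j}$. Since $kL=\kappa^2n/(10\log\Lambda)$,

$$\|J^{L,l}_x-J^{L,l}_y\|_F\le C\sum_j\sqrt{k_j}\le C\sqrt{kL}=o(\kappa\sqrt n).$$

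Both Jacobians have Frobenius norm $O(\sqrt n)$ and operator norm $O(\sqrt L)$. Hence

$$|\operatorname{tr}A^l_x-\operatorname{tr}A^l_y|=o(\kappa n),\qquad\|A^l_x-A^l_y\|_F=o(\sqrt{nL}).$$

By (14), $\|h^j_x-h^j_y\|=o(\kappa)$. So (G2) passes from $\mathcal Y$ to $\mathcal X$.

Finally, Lemma 4 gives $\mathbb E(Z_{l,x}-Z_{l,y})^2\le CLr\to0$. We have $\|A_t\|_F\le C\sqrt{nL}$ and $\mathbb EZ_t^2\le4$. By the Cauchy–Schwarz inequality, both sides of (G3) change by $o(1)$ when inputs are replaced by their nearest points in $\mathcal Y$. So (G3) holds on $\mathcal X$ as well. $\square$
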